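# Depth Compresses: Order-optimal Matrix Approximation using Stacked Kronecker-product Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Compact language models replace dense weight matrices by short sums of Kronecker products. Panahi, Saeedi, and Arodz showed that a deep enough linear stack of such layers can represent any matrix. Exact universality saves no parameters, however, because an $n\times n$ matrix has $n^2$ degrees of freedom. We show that approximate universality does save parameters, and we determine the saving up to a constant factor. Let $n$ be a perfect square, $2\le r\le n$, and $0<\varepsilon\le 1/2$. Let each layer be a sum of $r$ Kronecker products of real $\sqrt n\times\sqrt n$ matrices. The depth needed to approximate every real $n\times n$ matrix to relative spectral error $\varepsilon$ is
$$\Theta\!\left(\frac nr\cdot\frac{\log(1/\varepsilon)}{\log(n/(r\varepsilon))}\right).$$
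At fixed accuracy, a single rank-two architecture with $O(n^2/\log n)$ parameters therefore approximates all matrices. The lower bound allows weights of any magnitude. The construction uses only orthogonal layers when the target is orthogonal. Its main tool is a noncommutative analogue of coin weighing, in which $d$ orthogonal matrices steer $\Theta(d\log d)$ of their products at once.

## 1 Introduction

Weight matrices account for most of the parameters of a Transformer. A dense $n\times n$ layer stores $n^2$ numbers, while a sum of $r$ Kronecker products of $\sqrt n\times\sqrt n$ matrices stores $2rn$. Kronecker representations underlie word2ket embeddings [2], parameterized hypercomplex layers [3], and the Shapeshifter Transformer [1], which reduces translation models more than tenfold.

The analysis of Shapeshifter attributes this success to depth. Its Theorem 4 states that, for $2\le r\le\sqrt n$, every orthogonal matrix is a product of $O(n^2/r)$ such layers. That stack has $O(n^3)$ parameters. Block elimination lowers the depth to $O(n/r)$, and counting dimensions shows that exact representation can go no further. Even then, the stack has as many parameters as a dense matrix, up to a constant factor.

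A network seldom needs its weights exactly, and a dimension count says nothing about approximation. A low-dimensional family can still pass close to every matrix if it is folded tightly enough. It is not evident that linear Kronecker stacks can fold in this way. Their wiring is fixed, they have no activation with which to decode the digits of a weight, and their product is an affine function of each individual parameter.

We prove that they can. For $n$ a perfect square, $1\le L\le n$, and $0<\varepsilon\le1/2$, the smallest architecture of depth at most $L$ that approximates every real $n\times n$ matrix to relative spectral error $\varepsilon$ has
$$\Theta\!\left(\frac{n^2}{1+\log L/\log(1/\varepsilon)}\right)$$
parameters. At fixed accuracy, the worst-case compression factor is thus logarithmic in the depth. This follows from matching bounds on the depth for every rank $2\le r\le n$ (Theorems 1 and 6). The main contribution is the upper bound, which stores unrelated information at many scales of precision in the same weights and reads each scale through products of a different length.

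## 2 Related Work

Apart from [1], the closest construction is that of Chen and Yu [4]. They write every unitary on $\mathbb C^m\otimes\mathbb C^m$ as a product of at most $4m-5$ controlled unitaries, extending the cosine-sine method of [5]. Splitting each factor gives exact depth $O(n/r)$ over the complex numbers for $2\le r\le\sqrt n$. Lemma 3 below is a real version of such block decompositions, and we claim no novelty for it. Exact factorization has also been studied for Toeplitz and other structured factors [6, 7], and for quantum circuits with the optimal number of parameters [8]. These results are all subject to the dimension count, which our stacks go below.

For approximation, Knill [9] proved covering lower bounds for quantum circuits. Frerix and Bruna [10] showed that typical orthogonal matrices need $\Omega(n^2/\log n)$ Givens rotations at fixed accuracy. Both bounds are a logarithm below the dimension count. For Kronecker stacks, we show that this logarithm is attained by a construction. Our lower bound combines a volume estimate in the manner of [9] with Warren's standard sign-pattern method [11, 12]. General covering bounds for polynomial images [13] involve the logarithm of the ambient dimension, whereas we need $\log(n/r)$ to obtain a tight result at high ranks.

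Savings of a similar kind are known in other models. Lupanov's circuits [14] gain a logarithm through wiring that depends on the target. Very deep ReLU networks gain by extracting the digits of their weights [15]. Neither device is available here. The idea we build on is coin weighing, where $d$ subset sums determine $\Theta(d\log d)$ bits [16, 17, 18]. Lemma 4 is a dual statement for noncommuting matrices. It has the form of a Sidon inequality, and its scale-by-scale proof is inspired by lacunary series [19]. We have not found that lemma, or the resulting upper bound, in earlier work.

## 3 Limitations of Kronecker Layers in Deep Networks

Throughout, $n=m^2$ with $m\ge2$, and matrices are real. A *rank-$r$ layer* is a matrix $\sum_{j=1}^rA_j\otimes B_j$ with $A_j,B_j\in\mathbb R^{m\times m}$. A *stack* of depth $L$ is a product of $L$ such layers, and it has $2rnL$ parameters. The identity is a layer, so a stack can always be lengthened. We write $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$ for the spectral, Frobenius, and nuclear norms, and $\mathrm O_q$ for the orthogonal group. All implied constants are absolute. For $1\le r\le n$ and $0<\varepsilon\le1/2$, put
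$$\Lambda=\frac nr\cdot\frac{\log(1/\varepsilon)}{\log(n/(r\varepsilon))},\qquad\text{so that}\qquad\frac{n/r}{1+\log_2(n/r)}\le\Lambda\le\frac nr.\tag{1}$$

**Theorem 1** (Depth required for approximation). *Let $1\le r\le n$, $0<\varepsilon\le1/2$, and $1\le L\le\Lambda/2500$. With probability at least $0.95$, a Haar-random $U\in\mathrm O_n$ satisfies $\|U-G\|_F>\varepsilon\sqrt n$, and hence $\|U-G\|>\varepsilon$, for every stack $G$ of $L$ rank-$r$ layers.*

*Proof.* The hypotheses imply $n\ge2500$ and $p:=2rnL\le n^2$. Let $T=10/\varepsilon$, and let $\chi$ clip each entry of a matrix to $[-T/\sqrt n,T/\sqrt n]$. An entry $\xi$ of $\sqrt n\,U$ satisfies $\mathbb E\xi^4\le3$ and $(|\xi|-T)_+\le\xi^2/(4T)$. Thus $\mathbb E\|U-\chi(U)\|_F^2\le3n/(16T^2)$. By Markov's inequality, with probability at least $0.97$,
$$\|U-\chi(U)\|_F\le\varepsilon\sqrt n/4.\tag{2}$$

We use the following form of Warren's bound [11, 12]. If $t\ge p$, then $t$ polynomials of degree at most $d\ge1$ in $p$ real variables take at most $(8edt/p)^p$ sign patterns in $\{-,0,+\}^t$.

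Place at most $81/\varepsilon^2$ thresholds in the clipping interval, including its endpoints, with gaps at most $\varepsilon/(4\sqrt n)$. Each entry of $G$ is a polynomial of degree at most $2L$ in the parameters. Comparing all entries with all thresholds produces at most
$$\left(\frac{2000\,n}{r\varepsilon^2}\right)^p\le\left(\frac n{r\varepsilon}\right)^{13p}\le\varepsilon^{-n^2/80}$$
patterns. Choose one stack $G_0$ for each. Any $G$ with the same pattern has $\|\chi(G)-\chi(G_0)\|_F\le\varepsilon\sqrt n/4$. Clipping does not increase Frobenius distances. So (2) and $\|U-G\|_F\le\varepsilon\sqrt n$ imply
$$\|U-\chi(G_0)\|_F\le\rho\sqrt n,\qquad\rho=3\varepsilon/2\le3/4.\tag{3}$$

Fix $G_0$. Under (3), at least $\lceil n/4\rceil$ columns of $U$ lie within $\sqrt\rho$ of the corresponding columns of $\chi(G_0)$. Fix a set of $\lceil n/4\rceil$ columns and reveal them one at a time. Each is conditionally uniform on a unit sphere of dimension $\nu\ge n/2$. A ball of radius $\sqrt\rho$ meets this sphere inside a cap of angular radius $\arcsin\sqrt\rho$, whose measure is at most $\rho^{\nu/2}$.

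Summing over the sets of columns and using $\rho\le\varepsilon^{2/5}$, we find that (3) has probability at most $2^n\rho^{n^2/16}\le2^n\varepsilon^{n^2/40}$. The probability that some stack approximates $U$ is therefore at most $0.03+2^n\varepsilon^{n^2/80}<0.05$. $\square$

## 4 Stacked Kronecker Layers that Attain the Bound

Let $2\le r\le n$ and set
$$s=\min\{\lfloor\sqrt{r-1}\rfloor,\lfloor m/2\rfloor\},\qquad q=sm\ge2,\qquad M=\lfloor m/s\rfloor\ge2.$$
Since $\sqrt r/3\le s\le\sqrt r$, we have
$$n/(4r)\le M^2\le9n/r.\tag{4}$$
We view the target as roughly an $M\times M$ array of $q\times q$ blocks. Exact elimination spends a constant number of layers per block. We will make one layer serve about $\log M$ blocks.

### 4.1 Exact Operations on Blocks

Index coordinates by pairs $(u,v)\in[m]^2$. A *slice* consists of the $m$ coordinates with a given $u$. A *group* is a union of at most $s$ slices. A *block* is a union of exactly $s$ slices, identified with $\mathbb R^s\otimes\mathbb R^m=\mathbb R^q$. A matrix *acts on* a set of coordinates if it preserves their span and is the identity on the other coordinates.

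**Definition 2** (Controlled and mixing layers). *Given a list of disjoint blocks, a controlled layer applies one matrix $B\in\mathrm O_q$ to each of them. A mixing layer applies $A\otimes I_q$ to their direct sum, with $A$ orthogonal. Both fix all other coordinates. The cost of an orthogonal matrix is the least number of orthogonal rank-$r$ layers whose product it is.*

A mixing layer is a single Kronecker product. For a controlled layer, write $B=\sum_{u,u'\in[s]}e_ue_{u'}^T\otimes B_{uu'}$. The layer has one Kronecker term for each pair $(u,u')$ and one for the untouched slices, so it needs at most $s^2+1\le r$ terms. Both kinds of layer therefore cost at most one. Cost is subadditive under products and unchanged by transposition.

**Lemma 3** (Block elimination). *Consider $b$ disjoint groups. Every isometry from the span of the first $a$ groups into the span of all $b$ extends to an orthogonal matrix that acts on these groups and has cost $O(ab)$. In particular, every orthogonal matrix acting on $b$ groups has cost $O(b^2)$.*

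*Proof.* First take an orthogonal matrix acting on two groups. As $2s\le m$, we may enlarge them to two disjoint blocks. The cosine-sine decomposition [20] writes the matrix as
$$\operatorname{diag}(B_1,B_2)\,R(\Delta)\operatorname{diag}(B_3,B_4),\qquad R(\Delta)=\exp\begin{pmatrix}0&-\Delta\\\Delta&0\end{pmatrix},$$
with $B_i\in\mathrm O_q$ and $\Delta$ diagonal. The outer factors take four controlled layers.

Define $\tau_0=0$ and $\tau_t=\Delta_{tt}-\tau_{t-1}$. Then
$$\Delta=\sum_{t=1}^{q-1}\tau_t\,(e_te_t^T+e_{t+1}e_{t+1}^T)+\tau_qe_qe_q^T.$$
Separate the odd terms of the sum, its even terms, and the last term. This splits $R(\Delta)$ into three commuting factors.

A multiple of $I_2$ is a quarter-turn times a skew-symmetric matrix. Hence the odd part and the even part each have the form $\Omega S$, with $\Omega$ orthogonal and $S$ skew-symmetric. With $\mathsf H$ the normalized $2\times2$ Hadamard matrix,
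$$R(\Omega S)=\operatorname{diag}(I,\Omega)\,(\mathsf H\otimes I)\operatorname{diag}(e^S,e^{-S})\,(\mathsf H\otimes I)\operatorname{diag}(I,\Omega^T),$$
which costs at most six. The third factor rotates two coordinates $(u,m)$ and $(u',m)$. As in [1], it is a rank-two layer $A\otimes e_me_m^T+I\otimes(I-e_me_m^T)$. So operations on two groups cost $O(1)$.

Now partition the rows and columns of the isometry by groups, and process $c=1,\dots,a$ in order. For each $c'>c$, an orthogonal operation on row groups $c$ and $c'$ annihilates the $(c',c)$ submatrix without changing earlier columns. By orthonormality, only the $(c,c)$ submatrix then remains in column group $c$, and it is orthogonal. One more operation makes it the identity. The transpose of the product of these $O(ab)$ operations is the required extension. $\square$

### 4.2 Expressiveness of Products with Shared Factors

A sequence of controlled layers applies to each block the product of those matrices whose layers include that block. Accordingly, a *word* in an ordered alphabet will mean a product of distinct letters in increasing order. With one private letter per word, $\sum_i|\operatorname{tr}(w_iZ_i)|$ can be made equal to $\sum_i\|Z_i\|_*$. The next lemma reaches a constant fraction of this value with fewer letters by a logarithmic factor.

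**Lemma 4** (Matrix coin weighing). *Let $K\ge1$, $D=4^{K+1}$, and $N=KD$. There are words $w_1,\dots,w_N$ in $D+K$ letters with the following property. For every $q\ge2$ and all $Z_1,\dots,Z_N\in\mathbb R^{q\times q}$, the letters can be given values in $\mathrm O_q$ such that*
$$\sum_{i=1}^N|\operatorname{tr}(w_iZ_i)|\ge\frac1{80}\sum_{i=1}^N\|Z_i\|_*.$$

*Proof.* The affine plane over the field with $2^{K+1}$ elements has $D$ points. Order them arbitrarily. To each *level* $k\in[K]$ assign $2^k$ slopes, using no slope twice. Partition each line whose slope belongs to level $k$ into sets of $2^k$ points, called *segments*. Each level then has $D$ segments, and

- every point lies in exactly $2^k$ segments of level $k$;
- two distinct segments, of any levels, share at most one point.

The letters are $V_1,\dots,V_K$, followed by one letter $B_j$ for each point $j$. A segment $T_i$ of level $k$ gives the word $w_i=V_k\prod_{j\in T_i}B_j$.

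Choose $R_i\in\mathrm O_q$ with $\operatorname{tr}(R_iZ_i)=\|Z_i\|_*$, and put $\eta=1/10$. We assign the letters at random in $K$ stages, starting from $B_j^{(0)}=I$. Write $P_i^{(k)}=\prod_{j\in T_i}B_j^{(k)}$.

At stage $k$, draw a fresh Haar-random $V_k\in\mathrm O_q$. For each segment $T_i$ of level $k$ and each $j\in T_i$, define
$$X_i=V_kP_i^{(k-1)},\qquad H_i=\tfrac12(X_i^TR_i-R_i^TX_i),$$
$$Q_{ij}=\prod_{j'\in T_i,\ j'>j}B_{j'}^{(k-1)},\qquad H_{ij}=Q_{ij}H_iQ_{ij}^T.$$
The matrices $H_i$ and $H_{ij}$ are skew-symmetric with norm at most one. Next draw independent uniform signs $\sigma_i$ for these segments, and set
$$B_j^{(k)}=B_j^{(k-1)}\prod_{i\text{ of level }k:\ j\in T_i}\exp(\sigma_i\eta2^{-k}H_{ij}),$$
with the product in any fixed order. The final letters are $B_j=B_j^{(K)}$, and they are orthogonal.

Fix a segment $T_i$ of level $k$. We estimate $\mathbb E[\sigma_iw_i]$.

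Consider first a later stage $l>k$, and condition on everything drawn before its signs. The product $P_i^{(l)}$ arises from $P_i^{(l-1)}$ by inserting $2^{k+l}$ exponentials. No sign occurs twice among them, since no other segment meets $T_i$ twice. Taking the conditional expectation therefore replaces each exponential separately by its mean $\cosh(\eta2^{-l}H)$, where $H$ is the corresponding skew-symmetric matrix. This mean has norm at most one and is within $\eta^24^{-l}/2$ of $I$. Removing the means one at a time changes the product by at most $\eta^22^{k-l}/2$. As $\sigma_iV_k$ is already determined,
$$\big\|\mathbb E[\sigma_iV_kP_i^{(l)}]-\mathbb E[\sigma_iV_kP_i^{(l-1)}]\big\|\le\eta^22^{k-l}/2.$$
These errors sum to at most $\eta^2/2$ over all $l>k$.

At stage $k$, condition on the earlier stages, on $V_k$, and on $\sigma_i$. The other segments insert fewer than $4^k$ exponentials, again with distinct signs. The same argument removes them with error at most $\eta^2/2$. What remains are the $2^k$ exponentials belonging to $T_i$ itself. Their conjugating matrices telescope:
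$$\prod_{j\in T_i}\Big(B_j^{(k-1)}Q_{ij}\exp(\sigma_i\eta2^{-k}H_i)\,Q_{ij}^T\Big)=P_i^{(k-1)}\exp(\sigma_i\eta H_i).$$
Multiplying by $\sigma_iV_k$ and averaging gives
$$\big\|\mathbb E[\sigma_iw_i]-\mathbb E[X_i\sinh(\eta H_i)]\big\|\le\eta^2.$$
Moreover, $\|\sinh(\eta H_i)-\eta H_i\|\le\eta^3/6$.

The matrix $X=X_i$ is Haar distributed, because $V_k$ is independent of the earlier stages. From $\mathbb E[X_{ac}X_{db}]=\delta_{ad}\delta_{cb}/q$ we get $\mathbb E[XR_i^TX]=R_i/q$. Hence $\mathbb E[X_iH_i]=\frac12(1-1/q)R_i$. Using $q\ge2$ and $|\operatorname{tr}(AZ)|\le\|A\|\,\|Z\|_*$, we obtain
$$\mathbb E[\sigma_i\operatorname{tr}(w_iZ_i)]\ge\Big(\frac\eta4-\eta^2-\frac{\eta^3}6\Big)\|Z_i\|_*\ge\frac1{80}\|Z_i\|_*.$$
Sum over $i$ and choose an outcome at least as large as the mean. $\square$

### 4.3 Approximating Orthonormal Frames

Lemma 4 provides only a constant correlation. Repeating it will let us approximate a family of orthonormal vectors. Suppose $M\ge256$, and take the largest $K$ with $N=K4^{K+1}\le\sqrt M$. Then $N$ is even, $N>\sqrt M/8$, and $K=\Theta(\log M)$. We work in the span $\mathbb R^{Mq}$ of $M$ disjoint blocks. Put $h=Nq$, and let $E\in\mathbb R^{Mq\times h}$ be the inclusion of the first $N$ blocks.

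**Lemma 5** (Compressed frames). *Let $M\ge256$. For every $Y\in\mathbb R^{Mq\times h}$ with $Y^TY=I$, there is an orthogonal $G$ that acts on the $M$ blocks, has cost $O(MN/K)$, and satisfies $\|GE-Y\|_F\le\sqrt h/4$.*

*Proof.* We multiply $Y$ on the left by orthogonal layers until it is within $\sqrt h/4$ of $E$. The transpose of their product is then $G$.

Let $Y_{\rm top}$ be the first $N$ block rows of the current matrix, and $Y_{\rm bot}$ the remaining $M'=M-N\ge N$ block rows. Put $\tau=\operatorname{tr}Y_{\rm top}$, so that $\tau^2\le h^2$. While $\|Y_{\rm bot}\|_F^2\ge h/32$, we perform the following round, which increases $\tau^2$.

First we randomize the bottom. Label its blocks by distinct binary strings of length $\lceil\log_2M'\rceil$. For each digit, apply a controlled layer with an independent Haar-random matrix to the blocks in which that digit is one. Let $\Gamma_a$ be the product applied to bottom block $a$. For $a\ne b$, one of the random matrices occurs exactly once in $\Gamma_a^T\Gamma_b$, so this product is Haar distributed. Then mix the bottom blocks by an independent Haar-random $A\in\mathrm O_{M'}$.

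If $Y_{ai}$ denotes the $(a,i)$ block of $Y_{\rm bot}$ before these layers, its $(i,i)$ block after them is
$$Z_i=\sum_aA_{ia}\Gamma_aY_{ai},\qquad i\in[N].$$
Fix $i$, and let $C_{ab}=Y_{ai}^T\Gamma_a^T\Gamma_bY_{bi}$ and $\mu_i=\sum_a\|Y_{ai}\|_F^2\le q$. The second and fourth moments of a uniform unit vector give
$$\mathbb E\|Z_i\|_F^2=\frac{\mu_i}{M'},\qquad\mathbb E\|Z_i^TZ_i\|_F^2\le\frac1{M'^2}\Big(\Big\|\sum_aC_{aa}\Big\|_F^2+2\sum_{a,b}\mathbb E\|C_{ab}\|_F^2\Big).$$
The matrices $C_{aa}$ are positive semidefinite with $\sum_aC_{aa}\preceq I$. Thus both $\|\sum_aC_{aa}\|_F^2$ and $\sum_a\|C_{aa}\|_F^2$ are at most $\mu_i$. For $a\ne b$, we have $\mathbb E\|C_{ab}\|_F^2=\|Y_{ai}\|_F^2\|Y_{bi}\|_F^2/q$, and these terms sum to at most $\mu_i^2/q\le\mu_i$. Hence $\mathbb E\|Z_i^TZ_i\|_F^2\le5\mu_i/M'^2$.

Hölder's inequality for the singular values gives
$$(\mathbb E\|Z_i\|_F^2)^3\le(\mathbb E\|Z_i\|_*)^2\;\mathbb E\|Z_i^TZ_i\|_F^2,$$
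so $\mathbb E\|Z_i\|_*\ge\mu_i/\sqrt{5M'}$. Since $\sum_i\mu_i\ge h/32$, we can fix an outcome with
$$\sum_i\|Z_i\|_*\ge\frac h{32\sqrt{5M}}.$$

Now apply Lemma 4 to these $Z_i$. With one controlled layer per letter, we multiply bottom block row $i$ by $w_i$ for all $i\in[N]$ at once. One mixing layer adjusts the signs. The first $N$ bottom block rows then form an $h\times h$ matrix with trace
$$\tau'=\sum_i|\operatorname{tr}(w_iZ_i)|\ge\frac h{2560\sqrt{5M}}.$$
The top is unchanged so far. A final mixing layer rotates top block $i$ with bottom block $i$, for all $i\in[N]$, through a common angle $\theta$. The new top trace is $\tau\cos\theta+\tau'\sin\theta$, and we choose $\theta$ to make it $\sqrt{\tau^2+\tau'^2}$.

Each round increases $\tau^2$ by $\Omega(h^2/M)$, so there are $O(M)$ rounds. Each costs at most $\lceil\log_2M\rceil+D+K+3=O(N/K)$.

When the rounds stop, $\|Y_{\rm bot}\|_F^2<h/32$. The singular values $\beta_j\in[0,1]$ of $Y_{\rm top}$ satisfy
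$$\sum_j(1-\beta_j)^2\le\sum_j(1-\beta_j^2)=\|Y_{\rm bot}\|_F^2.$$
Multiply the top by the transpose of an orthogonal polar factor of $Y_{\rm top}$. By Lemma 3 this costs $O(N^2)=O(M)$. The squared distance to $E$ is now at most $2\|Y_{\rm bot}\|_F^2<h/16$. $\square$

### 4.4 Approximating Arbitrary Matrices

Frames of constant accuracy suffice for any accuracy in the spectral norm. In the spirit of Jacobi's method [20], we repeatedly undo the largest rotations of the target. Each step is computed from the true residual, so later steps correct the errors of earlier ones.

**Theorem 6** (Approximation by orthogonal Kronecker layers). *Let $n=m^2$, $2\le r\le n$, and $0<\varepsilon\le1/2$. For every $U\in\mathrm O_n$, there is a stack $G$ of $O(\Lambda)$ orthogonal rank-$r$ layers with $\|U-G\|\le\varepsilon$.*

*Proof.* Partition the slices into $M$ blocks and at most one leftover group. If $M<256$ or $\varepsilon<M^{-1/2}$, then $\Lambda=\Omega(M^2)$ by (1) and (4), and Lemma 3 represents $U$ exactly. So assume $M\ge256$ and $\varepsilon\ge M^{-1/2}$, and take $K,N,h,E$ as in Section 4.3.

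Apply Lemma 3 with the leftover group, if any, listed first. This gives $G_0$ of cost $O(M)$ that agrees with $U$ on that group, so $G_0^TU$ acts on the $M$ blocks. Negating one coordinate is an orthogonal rank-two layer, and it corrects the determinant if necessary. We may therefore assume that $U$ is an orthogonal matrix of size $n'=Mq$ with determinant one.

We measure progress by $\Psi(U)=\sum_j|\arg\lambda_j|$, where the $\lambda_j$ are the eigenvalues and arguments lie in $(-\pi,\pi]$. Along any analytic path $U(t)$ of orthogonal matrices,
$$|\Psi(U(1))-\Psi(U(0))|\le\int_0^1\|U'(t)\|_*\,dt.\tag{5}$$
To see this, recall Rellich's theorem: a Hermitian matrix depending analytically on a real parameter has analytic eigenvalues and an analytic orthonormal eigenbasis [21, Section II.6]. By a Cayley transform, the same holds locally for unitary matrices. For such a basis $v_j$, we have $\lambda_j'=v_j^*U'v_j$, and so $\sum_j|\lambda_j'|\le\|U'\|_*$. Since $|\arg\lambda|$ is 1-Lipschitz in arc length, (5) follows.

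The matrix $U$ rotates $\lfloor n'/2\rfloor$ mutually orthogonal planes through angles $\pi\ge\alpha_1\ge\alpha_2\ge\dots\ge0$, and fixes their complement. Thus $\Psi(U)=2\sum_j\alpha_j$. Let $(x_j,y_j)$ be an orthonormal basis of plane $j$, oriented with the rotation. Put
$$\phi=\alpha_{h/2},\qquad Y=[x_1,\dots,x_{h/2},y_1,\dots,y_{h/2}],\qquad J=\begin{pmatrix}0&-I_{h/2}\\I_{h/2}&0\end{pmatrix},\qquad X=YJY^T.$$
Multiplication by $e^{-\phi X}$ lowers the first $h/2$ angles by $\phi$ and leaves them nonnegative. Hence $\Psi(Ue^{-\phi X})=\Psi(U)-h\phi$.

Let $F$ be the matrix that Lemma 5 gives for $Y$, and put $\widehat Y=FE$ and $\widehat X=\widehat YJ\widehat Y^T$. Then
$$e^{-\phi\widehat X}=F\exp(-\phi EJE^T)F^T.$$
The middle factor is a mixing layer because $N$ is even, so this matrix costs $O(MN/K)$. The inequality $\|AB\|_*\le\|A\|_F\|B\|_F$ gives
$$\|\widehat X-X\|_*\le2\sqrt h\,\|\widehat Y-Y\|_F\le h/2.$$

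Consider the path $Ue^{S(t)}$ with $S(t)=-\phi\big(X+t(\widehat X-X)\big)$. Its derivative is $U\int_0^1e^{uS}S'e^{(1-u)S}\,du$. As $S$ is skew-symmetric, this has nuclear norm at most $h\phi/2$. By (5),
$$\Psi(Ue^{-\phi\widehat X})\le\Psi(U)-h\phi/2.\tag{6}$$

While $\phi>\varepsilon$, replace $U$ by $Ue^{-\phi\widehat X}$ and recompute the planes. We have $h=n'N/M\le n'\varepsilon$, so before each such step
$$\Psi(U)+n'\varepsilon\le\pi h+n'\phi+n'\varepsilon\le6n'\phi.$$
By (6), the step multiplies $\Psi(U)+n'\varepsilon$ by at most $1-N/(12M)$. This quantity starts at no more than $n'(\pi+\varepsilon)$ and never falls below $n'\varepsilon$. There are therefore at most $(12M/N)\ln(1+\pi/\varepsilon)$ steps, with total cost $O(M^2\log(1/\varepsilon)/K)$.

At termination, all but the first $h/2$ angles are at most $\varepsilon$. Setting those small angles to zero changes the residual by at most $\varepsilon$ in the spectral norm. What remains is the identity outside the range of the current $Y$. Lemma 3 gives $F_1$ of cost $O(NM)$ with $F_1E=Y$. The remaining matrix is then $F_1(U_1\oplus I)F_1^T$, where $U_1$ acts on $N$ blocks and costs $O(N^2)$.

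Undoing all the earlier multiplications preserves the error, since they are orthogonal. The total cost is
$$O\!\left(\frac{M^2\log(1/\varepsilon)}{\log M}+M^{3/2}\right).$$
This is $O(\Lambda)$ by (1), (4), and the bound $n/(r\varepsilon)\le4M^{5/2}$. $\square$

**Corollary 7.** *There is an absolute constant $C\ge2$ with the following property. For $n=m^2$, $2\le r\le n$, and $0<\varepsilon\le1/2$, every $W\in\mathbb R^{n\times n}$ has a stack $G$ of at most $C\Lambda$ rank-$r$ layers with $\|W-G\|\le\varepsilon\|W\|$.*

*Proof.* Take a singular value decomposition $W=U\Sigma V^T$. Approximate $U$ and $V^T$ within $\varepsilon/2$ by orthogonal stacks. Halving $\varepsilon$ at most doubles $\Lambda$. The matrix $\Sigma$ is a product of at most $M+1=O(\Lambda)$ diagonal matrices, each acting on one group. Each of these is a sum of at most $s+1\le r$ Kronecker products. $\square$

Theorem 1 and Corollary 7 determine the depth for a given rank. We can also prescribe a depth budget and choose the rank. Let $P(n,L,\varepsilon)$ be the least parameter count $2rnL'$, over $r\ge1$ and $1\le L'\le L$, such that stacks of $L'$ rank-$r$ layers approximate every $W\in\mathbb R^{n\times n}$ within $\varepsilon\|W\|$ in the spectral norm.

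**Theorem 8** (Depth-compression tradeoff). *For $n=m^2$, $1\le L\le n$, and $0<\varepsilon\le1/2$,*
$$P(n,L,\varepsilon)=\Theta\!\left(\frac{n^2}{1+\log L/\log(1/\varepsilon)}\right).$$

*Proof.* If $L\le4C^2$, use one layer of rank $n$, which represents every matrix with $2n^2$ parameters. Otherwise take $r=\lceil Cn/L\rceil$. Then $2\le r\le2Cn/L$ and $n/r\ge\sqrt L$. Corollary 7 gives depth at most $Cn/r\le L$. The number of parameters is at most
$$2rn\cdot C\Lambda\le4Cn^2\,\frac{\log(1/\varepsilon)}{\log(L/\varepsilon)}.$$

Conversely, suppose that $(r,L')$ suffices, and put $\kappa=n/(rL')$, so that the parameter count is $2n^2/\kappa$. There is nothing to prove if $\kappa\le1$. Otherwise $r\le n$, and Theorem 1 gives $L'>\Lambda/2500$. Hence
$$\frac\kappa{2500}<1+\frac{\log(\kappa L')}{\log(1/\varepsilon)}\le1+\frac{\log L}{\log(1/\varepsilon)}+\log_2\kappa.$$
Since $\log_2\kappa\le\kappa/5000+O(1)$, the claim follows. $\square$

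## 5 Comparison with Exact and Dense Representations

Table 1 compares the bounds in the range of ranks treated in [1]. The exact lower bound comes from the dimension count $2rnL\ge n(n-1)/2$.

Table 1: **Stacks for all orthogonal $n\times n$ matrices**, with $n$ a perfect square and $2\le r\le\sqrt n$.

| Result | Spectral error | Depth | Parameters |
|---|---|---|---|
| Theorem 4 of [1] | $0$ | $O(n^2/r)$ | $O(n^3)$ |
| Block elimination (Lemma 3; compare [4]) | $0$ | $\Theta(n/r)$ | $\Theta(n^2)$ |
| Theorems 1 and 6 | $1/n$ | $\Theta(n/r)$ | $\Theta(n^2)$ |
| Theorems 1 and 6 | fixed, in $(0,1/2]$ | $\Theta(n/(r\log n))$ | $\Theta(n^2/\log n)$ |

The constants in the last row depend on the fixed error. More generally, with depth and rank both free, $o(n^2)$ parameters suffice exactly when $\log(1/\varepsilon)=o(\log n)$.

The construction does not need extreme weights. In the layers used for Theorem 6, every Kronecker factor can be taken to have spectral norm at most one. Rounding each entry within $\delta\le1/m$ changes a layer by at most $3rm\delta$. The layers are orthogonal and there are $O(n/r)$ of them, so $O(\log(n/\varepsilon))$ bits per parameter keep the total error within $2\varepsilon$. What is saved is the number of parameters. We claim no saving over a dense matrix in total bits or in running time.

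## 6 Conclusion

For square linear stacks with balanced Kronecker factors, the depth-rank tradeoff of [1] improves to $\Theta(\Lambda)$ once a relative error $\varepsilon\le1/2$ is allowed, and no further. Within this model, depth yields a compression of all matrices that stacks of bounded depth cannot achieve. At fixed accuracy, the compression factor grows as the logarithm of the depth, up to $\Theta(\log n)$.

The constants in our proof are far too large to give savings at current model sizes. We also do not show that gradient descent finds these stacks. The sharp constant, and the effect of nonlinear activations on the tradeoff, remain to be determined.
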